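# Two-layer neural networks with values in a Lipschitz space: two neurons per dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-layer ReLU networks that map a Hilbert space into the Lipschitz functions on a compact metric space $\Omega$. The error is measured in the supremum norm, which metrises the weak-* topology on bounded sets. We show that approximating all functions of variation norm one to accuracy $\varepsilon$, uniformly on the unit ball and at every scale of the metric, takes a number of neurons of order $\dim\Omega+\varepsilon^{-2}$. Here $\dim$ is the covering dimension, and both bounds hold for every finite-dimensional $\Omega$. Thus the error does not decay until the width is comparable to $\dim\Omega$, after which it follows the Monte-Carlo rate with an absolute constant. We also locate the threshold: $2\dim\Omega+C(\varepsilon)$ neurons always suffice, and the factor $2$ is optimal.

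## 1 Introduction

Let $\mathcal X$ be a Banach space and $\mathcal Y$ a Banach space of functions. A two-layer ReLU network from $\mathcal X$ to $\mathcal Y$ with $n$ neurons is a map
$$
g(x)=\sum_{i=1}^n\alpha_i\,(K_ix)_+,\qquad x\in\mathcal X,\tag{1.1}
$$
where $\alpha_i\in\mathbb R$ and the $K_i\colon\mathcal X\to\mathcal Y$ are bounded linear operators. Replacing the sum by an integral against a finite measure gives the variation norm space $\mathcal F_1(\mathcal X;\mathcal Y)$. For Euclidean inputs and scalar outputs, its elements can be approximated at the dimension-independent rate $n^{-1/2}$. This goes back to Maurey [2] and Barron [3]; see [4, 5] for the uniform norm.

Korolev [1] introduced the vector-valued spaces and obtained the rate $n^{-1/2}$ in the metric $d_*(y,y')=\sum_i2^{-i}|\langle\eta_i,y-y'\rangle|$ for the weak-* topology of $\mathcal Y$. Apart from sequence spaces, the example of an output space given there is $\mathrm{Lip}(\Omega)$. Later results in the norm of $\mathcal Y$ include those of Liu and Shen [6] for spaces of non-trivial type and of Sonoda et al. [7] for Hilbert spaces. They concern scalar activations with vector outer weights, and their assumptions exclude the supremum norm.

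At accuracy $\varepsilon$, the metric $d_*$ sees only about $\log(1/\varepsilon)$ functionals $\eta_i$. For compact $\Omega$ there is a more natural choice. On bounded subsets of $\mathrm{Lip}(\Omega)$, weak-* convergence is pointwise convergence [8], and hence uniform convergence. Our question is: *what becomes of the Monte-Carlo rate when the weak-\* topology is metrised by the supremum norm, and how does the answer depend on $\Omega$?*

A $\mathrm{Lip}(\Omega)$-valued network is a family of scalar networks whose weights vary continuously over $\Omega$. Patching scalar approximations with a partition of unity uses of order $(\dim\Omega+1)\varepsilon^{-2}$ neurons. We show that the correct order is the *sum* $\dim\Omega+\varepsilon^{-2}$.

Continuity constraints in nonlinear approximation were studied in [9, 10, 11], and the use of Borsuk's theorem for lower bounds is classical [9]. We are not aware of earlier bounds on the width in terms of $\dim\Omega$. The closest precedents for additivity come from other fields. A rank $r$ vector bundle over a $D$-dimensional compact space is generated by $D+r$ sections (cf. [12]), and the complex $\mathrm{Hom}(K_r,K_n)$ is $(n-r-1)$-connected [13].

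Our proofs borrow several ideas. Terms are inserted and eliminated one at a time, as in the linear dependence method [14]. Comparing a Morse index with the dimension of a family is standard in minimax theory [16]. Bounding the number of large eigenvalues of a Hessian by its trace is used in discrepancy theory [15]. Appendix B uses PAC-Bayesian chaining [17].

Section 2 fixes the setting, Section 3 proves the upper bounds and Section 4 the lower bounds.

**Main contributions.** Let $n_\Omega(\varepsilon)$ be the required number of neurons (Definition 2.1), let $D=\dim\Omega<\infty$, and let $\varepsilon\le1/74$.

- For every $\Omega$, we have $c(D+\varepsilon^{-2})\le n_\Omega(\varepsilon)\le C(D+\varepsilon^{-2})$ (Corollary 4.3).
- For every $\Omega$, we have $n_\Omega(\varepsilon)\le2D+C\varepsilon^{-2}\log^2(1/\varepsilon)\min\{\varepsilon^{-2},\log(D+1/\varepsilon)\}$ (Theorem 3.6).
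- For every manifold or polyhedron, $n_\Omega(\varepsilon)\ge(2-C\varepsilon^2)D+c\varepsilon^{-2}$. For some manifold of each dimension, $n_\Omega(\varepsilon)\ge2D+c\varepsilon^{-2}$ (Theorem 4.2).
- The main tool is a Carathéodory theorem with parameters, in which the Hessian of a potential replaces linear constraints (Theorem 3.2).

**Notation.** From now on $\mathcal X$ is a separable infinite-dimensional real Hilbert space with norm $|\cdot|$ and unit ball $\mathbb B$. Biases are absorbed into $\mathcal X$ as in [1]. The space $\Omega$ is non-empty, compact and metric, and $\lambda\Omega$ is the same space with its metric multiplied by $\lambda$. We write $f_\omega(x)=f(x)(\omega)$ and
$$
\|f\|_\infty=\sup_{x\in\mathbb B}\,\sup_{\omega\in\Omega}|f_\omega(x)|.
$$
Distances and closures refer to this norm, or to its analogue for scalar functions. The letters $c,C$ denote positive absolute constants, and $\mathbf 1$ is a vector of ones.

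## 2 Variation norm functions with values in $\mathrm{Lip}(\Omega)$

We use the norm $\max\{\mathrm{Lip}(y),\sup|y|\}$ on $\mathrm{Lip}(\Omega)$. A bounded operator $K\colon\mathcal X\to\mathrm{Lip}(\Omega)$ has the form $(Kx)(\omega)=\langle k(\omega),x\rangle$ for a Lipschitz map $k\colon\Omega\to\mathcal X$, and $\|K\|=\max\{\mathrm{Lip}(k),\sup|k|\}$. Thus $f\in\mathcal F_1(\mathcal X;\mathrm{Lip}(\Omega))$ means that
$$
f_\omega(x)=\int\langle k(\omega),x\rangle_+\,da(k)\tag{2.1}
$$
for a finite signed Radon measure $a$ on the unit ball of operators with its weak-* topology. The norm $\|f\|_{\mathcal F_1}$ is the infimum of the total variations $\|a\|$.

Rescaling the metric leaves this space unchanged and replaces its norm by an equivalent one. Like the bound in [1], our estimates will not depend on the scale.

**Definition 2.1.** Let $\mathcal B(\Omega)$ be the closure of the union over $\lambda>0$ of the unit balls of $\mathcal F_1(\mathcal X;\mathrm{Lip}(\lambda\Omega))$. Set
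$$
E_n(\Omega)=\sup_{f\in\mathcal B(\Omega)}\inf_g\|f-g\|_\infty,\qquad n_\Omega(\varepsilon)=\inf\{n:E_n(\Omega)\le\varepsilon\},
$$
where $g$ ranges over all $\mathrm{Lip}(\Omega)$-valued networks (1.1) with $n$ neurons and arbitrary weights.

Our upper bounds therefore hold for the given metric. Our lower bounds hold once the metric is multiplied by a large enough constant. Some such condition is necessary, because a space of tiny diameter behaves like a point.

Let $\mathcal K$ be the closed convex hull of the scalar functions $\langle u,\cdot\rangle_+$, $u\in\mathbb B$. Let $\mathcal S_m\subset C(\Omega;\mathcal K)$ consist of the families
$$
h_\omega(x)=\sum_{j=1}^m\langle k_j(\omega),x\rangle_+,\qquad \sum_j|k_j(\omega)|<1\ \text{ for all }\omega,
$$
where the $k_j$ are continuous with values in a finite-dimensional subspace of $\mathcal X$.

**Proposition 2.2.** *The union of the sets $\mathcal S_m$ is dense in $C(\Omega;\mathcal K)$. The set $\mathcal B(\Omega)$ is the closure of*
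$$
\{th^+-(1-t)h^-:\ h^\pm\in C(\Omega;\mathcal K),\ 0\le t\le1\}.\tag{2.2}
$$

*Proof.* Using a Lipschitz partition of unity, we can approximate any $h\in C(\Omega;\mathcal K)$ by a sum $\sum_{j\le m}p_j(\omega)\langle u_j,x\rangle_+$. Here the $u_j\in\mathbb B$ are fixed, the $p_j\ge0$ are Lipschitz, and $\sum_jp_j<1$. This proves the first claim.

Put $P_j=p_1+\dots+p_j$, with $P_0=0$. For $s\in[0,1]$ and $\delta>0$ define
$$
k^s(\omega)=\sum_j\min\Big\{1,\frac{(s-P_{j-1}(\omega))_+}{\delta},\frac{(P_j(\omega)-s)_+}{\delta}\Big\}u_j .
$$
At most one term is non-zero, so $|k^s|\le1$. The Lipschitz constants of the $k^s$ are bounded uniformly in $s$. Hence $\int_0^1\langle k^s(\omega),x\rangle_+ds$ has variation norm at most one for large $\lambda$. It differs from the sum above by at most $2m\delta$. Since $\mathcal B(\Omega)$ is closed, convex and symmetric, it contains (2.2).

Conversely, let $a$ in (2.1) be a probability measure. The map $u\mapsto\langle u,\cdot\rangle_+$ is $1$-Lipschitz, and weak and norm Borel sets in $\mathcal X$ coincide. So (2.1) is a Bochner integral, $f_\omega\in\mathcal K$, and $\omega\mapsto f_\omega$ is continuous. The Jordan decomposition and $0\in\mathcal K$ give the remaining inclusion. ∎

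Continuous maps from $\Omega$ to a finite-dimensional space are uniform limits of Lipschitz ones. It follows that
$$
E_{2m}(\Omega)\le\sup_{h\in C(\Omega;\mathcal K)}\operatorname{dist}(h,\mathcal S_m).\tag{2.3}
$$

## 3 Direct approximation

Throughout this section $\dim\Omega\le D$. For a symmetric matrix $M$, we write $M_+$ for its positive part in the sense of functional calculus. It depends continuously on $M$.

### 3.1 Removing neurons continuously

The dimension of $\Omega$ enters only through the following lemma.

**Lemma 3.1.** *Let $Q$ be a continuous map from $\Omega$ to positive semidefinite $n\times n$ matrices of rank at most $n-D-1$. For every $\kappa>0$ there is a continuous $v\colon\Omega\to\mathbb R^n$ with $|v|=1$ and $v^TQv\le\kappa$ everywhere.*

*Proof.* The matrix $P=(\kappa I-Q)_+$ has rank at least $D+1$. Its range is spanned by eigenvectors of $Q$ with eigenvalues below $\kappa$. It suffices to find a continuous $z$ with $Pz\ne0$ everywhere, and to take $v=Pz/|Pz|$.

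Cover $\Omega$ by finitely many closed sets $F$, on each of which a fixed $(D+1)\times(D+1)$ submatrix $P_{IJ}$ is invertible. The set of $z\in C(\Omega;\mathbb R^n)$ for which $(Pz)_I$ has no zero on $F$ is open.

This set is also dense. Given $z$, Proposition A.1 provides a nowhere vanishing $y\colon F\to\mathbb R^{D+1}$ arbitrarily close to $(Pz)_I$. Add to $z_J$ a small Tietze extension of $P_{IJ}^{-1}(y-(Pz)_I)$. A finite intersection of open dense sets is non-empty, which proves the lemma. ∎

Let $\Delta=\{w\in[0,\infty)^m:\sum_jw_j\le2\}$. A *potential* is a function $G\colon\Omega\times\Delta\to\mathbb R$ that is twice differentiable in $w$, with $G$, $\nabla G$ and $\nabla^2G$ jointly continuous.

**Theorem 3.2 (Carathéodory theorem with parameters).** *Let $G$ be a potential whose Hessian has at most $r$ positive eigenvalues at every point. Let $p\colon\Omega\to\Delta$ be continuous with $\sum_jp_j\le1$. Put $n=D+r+4$ and let $0<\delta<1$.*

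*Then there is a continuous map $A$ from $\Omega$ to non-negative $n\times m$ matrices, with at most one non-zero entry in each row of each $A(\omega)$, such that $w=A^T\mathbf 1$ satisfies*
$$
\sum_jw_j(\omega)\le1+\delta,\qquad G(\omega,w(\omega))\le G(\omega,p(\omega))+\delta\qquad\text{for all }\omega.
$$

*Proof.* We fill the columns of $A$ one at a time, starting from $A=0$. At stage $l$, the columns with index above $l$ vanish, and we put
$$
w=A^T\mathbf 1+\sum_{j>l}p_je_j .
$$
We require the two inequalities with $l\delta/m$ in place of $\delta$. They hold for $l=0$.

To pass from $l$ to $l+1$, let $\delta'=\delta/(2m)$. Choose $\tau>0$ such that changing $w\in\Delta$ by at most $n\tau$ in $\ell^1$ changes $G$ by at most $\delta'$. Then choose $R>0$ with $2e^{-R/(8n)}<\tau$.

*Step 1: making one row small at every point.* Let $T$ be a large integer with $t=\sqrt{R/T}\le1/8$. We repeat the following operation $T$ times. With derivatives evaluated at the current $(\omega,w(\omega))$, set
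$$
Q=A(\nabla^2G)_+A^T+(A\nabla G)(A\nabla G)^T+(A\mathbf 1)(A\mathbf 1)^T+\mathbf 1\mathbf 1^T .
$$
This matrix has rank at most $r+3=n-D-1$. Take $v$ from Lemma 3.1 with $\kappa=t^4$, and multiply the $i$-th row of $A$ by $1+tv_i$. This preserves continuity, non-negativity and the zero entries.

The vector $w$ changes by $tz$, where $z=A^Tv$. We have $\|z\|_1\le2$ and
$$
z^T\nabla^2G\,z\le t^4,\qquad|\langle\nabla G,z\rangle|\le t^2,\qquad\Big|\sum_jz_j\Big|\le t^2,\qquad\Big|\sum_iv_i\Big|\le t^2 .
$$
Over all $T$ operations, $\sum_jw_j$ increases by at most $Tt^3=Rt$. For large $T$ this is at most $\delta'$, so $w$ stays in $\Delta$.

Let $\varpi$ be a modulus of continuity of $\nabla^2G$ in $w$, uniform on the compact set $\Omega\times\Delta$. By Taylor's formula, the total increase of $G$ is at most
$$
T\big(t^3+\tfrac12t^6+2t^2\varpi(2t)\big)\le2R\big(t+\varpi(2t)\big).
$$
This is also at most $\delta'$ for large $T$.

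On the other hand, each operation satisfies
$$
\sum_i\log(1+tv_i)\le t\sum_iv_i-\frac{t^2}4\le-\frac{t^2}8 .
$$
At every $\omega$, the product of the $n$ accumulated row multipliers is therefore at most $e^{-R/8}$. One of them is at most $e^{-R/(8n)}$. So the row sums $a_i$ of the resulting matrix satisfy $\min_ia_i(\omega)<\tau$ for all $\omega$.

*Step 2: inserting the next column.* The functions
$$
\chi_i=\frac{(\tau-a_i)_+}{\sum_{i'}(\tau-a_{i'})_+}
$$
form a continuous partition of unity. Replace every entry $A_{ij}$ by $(A_{ij}-\tau)_+$. This decreases $w$ coordinatewise, by at most $n\tau$ in $\ell^1$, and so increases $G$ by at most $\delta'$.

Row $i$ now vanishes wherever $\chi_i>0$. Put $A_{i,l+1}=\chi_ip_{l+1}$. Each row still has at most one non-zero entry, and $w$, now computed at stage $l+1$, is unchanged. This completes the induction. ∎

**Corollary 3.3.** *Let $w$ be as in Theorem 3.2, and let $u_1,\dots,u_m$ be continuous maps from $\Omega$ to the unit ball of a finite-dimensional subspace of $\mathcal X$. Then $\sum_jw_j\langle u_j,x\rangle_+$ is within $2\delta$ of $\mathcal S_{D+r+4}$.*

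*Proof.* Put $k_i=\sum_jA_{ij}u_j$. The condition on the rows gives $\sum_i\langle k_i,x\rangle_+=\sum_jw_j\langle u_j,x\rangle_+$ and $\sum_i|k_i|\le1+\delta$. Divide by $1+2\delta$. ∎

### 3.2 Approximation theorems

It remains to find potentials that control the error and whose Hessians have few positive eigenvalues. Every $h\in\mathcal S_m$ can be written as
$$
h_\omega(x)=\sum_{j=1}^mp_j(\omega)\langle u_j(\omega),x\rangle_+,\qquad\sum_jp_j\le1,\quad|u_j|\le1,\tag{3.1}
$$
with continuous $p_j>0$ and $u_j$. Indeed, take $p_j$ to be $|k_j|$ plus a small constant, and $u_j=k_j/p_j$.

**Proposition 3.4.** *For every $h\in\mathcal S_m$ and every integer $s\ge1$,*
$$
\operatorname{dist}(h,\mathcal S_{D+3s+4})\le8\sqrt m/s .
$$

*Proof.* Use (3.1), and define seminorms on $\mathbb R^m$ by
$$
N_\omega(z)=\sup_{x\in\mathbb B}\Big|\sum_jz_j\langle u_j(\omega),x\rangle_+\Big| .
$$
Let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$. The supremum of the absolute value is at most the sum of the two one-sided suprema. The positive part is $1$-Lipschitz, so the Sudakov–Fernique inequality [19] gives
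$$
\mathbb E N_\omega(\gamma)\le2\,\mathbb E\Big|\sum_j\gamma_ju_j\Big|\le2\sqrt m .
$$

The function $F(\omega,w)=\mathbb E N_\omega(w-p(\omega)+\gamma/s)$ is a Gaussian convolution, and hence a potential. It is convex in $w$, and $F\ge N_\omega(w-p)$ by Jensen's inequality. Wherever it exists, the gradient of a seminorm satisfies $\langle\nabla N_\omega(z),\gamma\rangle\le N_\omega(\gamma)$. Gaussian integration by parts therefore yields
$$
\operatorname{Tr}\nabla^2F=s\,\mathbb E\langle\nabla N_\omega(w-p+\gamma/s),\gamma\rangle\le2s\sqrt m .
$$
Since $\nabla^2F$ is positive semidefinite, at most $s$ of its eigenvalues exceed $2\sqrt m$.

Now set
$$
G=F+\sum_j\psi(w_j),\qquad\psi(t)=\frac{2e\sqrt m}{s^2}\,(1-e^{-st}).
$$
We have $\psi''\le-2\sqrt m$ on $[0,1/s]$, and a point $w\in\Delta$ has at most $2s$ coordinates above $1/s$. Consider the vectors that vanish in these coordinates and are orthogonal to the at most $s$ exceptional eigenvectors. On this subspace the form $\nabla^2G$ is non-positive. Hence $\nabla^2G$ has at most $3s$ positive eigenvalues.

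Since $0\le\psi(t)\le2e\sqrt m\,t/s$, Theorem 3.2 gives $w$ with
$$
N_\omega(w-p)\le G(\omega,w)\le G(\omega,p)+\delta\le(2+2e)\frac{\sqrt m}s+\delta .
$$
Apply Corollary 3.3 and let $\delta\to0$. ∎

A second potential gives a number of extra neurons that is bounded independently of $m$.

**Proposition 3.5.** *Let $h\in\mathcal S_m$, let $L\ge1$ be an integer, and put $N=4^L$. Then*
$$
\operatorname{dist}(h,\mathcal S_{D+r+4})\le\frac{14}{\sqrt N}\qquad\text{for}\quad r=\big\lfloor18(L+1)^2N\min\{N,1+\log m\}\big\rfloor .
$$

*Proof.* See Appendix B. ∎

**Theorem 3.6 (Direct approximation).** *Let $\dim\Omega\le D$.*

*(i) For every $n>2D$,*
$$
E_n(\Omega)\le\frac{C\sqrt n}{n-2D}.
$$

*(ii) For every $0<\varepsilon\le1/2$,*
$$
n_\Omega(\varepsilon)\le2D+C\varepsilon^{-2}\log^2(1/\varepsilon)\,\min\{\varepsilon^{-2},\ \log(D+1/\varepsilon)\}.
$$

*Proof.* (i) Let $h\in C(\Omega;\mathcal K)$, fix an integer $s\ge1$, and put $m_l=D+3\cdot2^ls+4\le2^lm_0$. By Proposition 2.2, $\operatorname{dist}(h,\mathcal S_{m_l})\to0$. Passing from each $\mathcal S_{m_{l+1}}$ to $\mathcal S_{m_l}$ by Proposition 3.4, we obtain
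$$
\operatorname{dist}(h,\mathcal S_{D+3s+4})\le\sum_{l\ge0}\frac{8\sqrt{2^{l+1}m_0}}{2^ls}\le\frac{40\sqrt{D+3s+4}}s .\tag{3.2}
$$
If $n-2D\ge14$, take $s=\lfloor(n-2D-8)/6\rfloor\ge(n-2D)/19$ and use (2.3). Otherwise the trivial bound $E_n\le1$ suffices.

(ii) By (3.2), $h$ is within $\varepsilon/2$ of $\mathcal S_m$ for some $m\le C(D+\varepsilon^{-2})$. Apply Proposition 3.5 with the least $L$ such that $14\cdot2^{-L}\le\varepsilon/2$, and then use (2.3). ∎

**Remark 3.7.** The networks constructed here have finite-rank $K_i$ and satisfy $\sum_i|\alpha_i||k_i(\omega)|\le1$ for all $\omega$. We obtain no bound on the Lipschitz constants of the $k_i$. By homogeneity, a uniform error $\varepsilon$ gives the error $\varepsilon\,m_p(\mu)^{1/p}$ in the Bochner space $L^p_\mu(\mathcal X;C(\Omega))$, simultaneously for all $\mu$ with finite $p$-th moment $m_p(\mu)$.

## 4 Lower bounds

Fix integers $s\ge0$ and $N\ge1$, a finite-dimensional subspace $V\subset\mathcal X$, and a continuous map $\Sigma$ from $\Omega$ to positive semidefinite operators on $V$ of trace at most one. Call a closed set $F\subset\Omega$ *obstructing* if, for all continuous $k_1,\dots,k_s\colon\Omega\to V$, there are $\omega\in F$ and a unit vector $\xi\in V$ such that
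$$
\langle k_i(\omega),\xi\rangle=0\quad(i\le s),\qquad\langle\Sigma(\omega)\xi,\xi\rangle\ge1/N .
$$

**Lemma 4.1.** *If there is an obstructing set, then $E_n(\Omega)\ge1/(42\sqrt N)$ for all $n<s+N$. If there are two disjoint obstructing sets, the same bound holds for all $n<2(s+N)$.*

*Proof.* Choose a subspace $W\perp V$ of dimension $N$, with orthogonal projection $P_W$. Let $\gamma_\omega$ be a centred Gaussian vector with covariance $\Gamma(\omega)=\frac12(\Sigma(\omega)+P_W/N)$, and put
$$
h_\omega(x)=\mathbb E\langle\gamma_\omega,x\rangle_+=\Big(\frac{\langle\Gamma(\omega)x,x\rangle}{2\pi}\Big)^{1/2}.
$$
Since $\mathbb E|\gamma_\omega|\le1$, we have $h\in C(\Omega;\mathcal K)$. Let $\chi\colon\Omega\to[-1,1]$ be continuous, equal to $1$ on the first obstructing set, and equal to $-1$ on the second if there is one. By Proposition 2.2, $f=\frac12\chi h\in\mathcal B(\Omega)$.

Let $g$ be a network with $n$ neurons. We may assume that fewer than $s+N$ of its coefficients $\alpha_i$ are positive. In the case of two sets, this may require changing the signs of $f$ and $g$ and exchanging the sets.

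Apply the obstruction property of the first set to the projections onto $V$ of the first $s$ positive neurons, padded with zeros if necessary. We obtain $\omega$ with $\chi(\omega)=1$, and a vector $x\in V\cap\mathbb B$ orthogonal to these $k_i(\omega)$. After shrinking $x$, we have $\langle\Sigma(\omega)x,x\rangle=1/N$. Fewer than $N$ positive neurons remain, so some unit vector $y\in W$ is orthogonal to their weights at $\omega$.

Consider the functional
$$
\Lambda\varphi=\varphi(x)+\varphi(y)-\varphi(x+y).
$$
For every $k$ we have $\Lambda\langle k,\cdot\rangle_+\ge0$, with equality if $k\perp x$ or $k\perp y$. Hence $\Lambda g_\omega\le0$. On the other hand, $\Lambda f_\omega=\frac12(2-\sqrt2)(4\pi N)^{-1/2}$. By homogeneity,
$$
(2+\sqrt2)\,\|f-g\|_\infty\ge\Lambda(f_\omega-g_\omega)\ge\frac{2-\sqrt2}{2\sqrt{4\pi N}},
$$
which gives the claim. ∎

**Theorem 4.2 (Lower bounds).** *Let $0<\varepsilon\le1/74$ and $q=\lfloor(74\varepsilon)^{-2}\rfloor$.*

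*(i) If $\dim\Omega=D<\infty$, then $n_\Omega(\varepsilon)\ge\frac q{q+1}D+q$.*

*(ii) If $\Omega$ contains a homeomorphic copy of $[0,1]^D$, then $n_\Omega(\varepsilon)\ge\frac{2q}{q+1}D+q$.*

*(iii) If $\Omega$ is the disjoint union of two copies of $\mathbb{RP}^D$, then $n_\Omega(\varepsilon)\ge2D+q$.*

*Proof.* We use Lemma 4.1 with $N=3q$, for which $1/(42\sqrt N)>\varepsilon$. For a real or complex line $\ell$, let $P_\ell$ be the orthogonal projection onto it.

For (iii), take $V=\mathbb R^{D+1}$, $s=D$ and $\Sigma(\ell)=P_\ell$. On either copy of $\mathbb{RP}^D$, the map $\xi\mapsto(\langle k_i(\mathbb R\xi),\xi\rangle)_{i\le D}$ from $S^D$ to $\mathbb R^D$ is odd. It has a zero by the Borsuk–Ulam theorem, so both copies are obstructing.

If $D=0$, then (i) and (ii) follow by taking $s=0$, $V=\mathbb R$, $\Sigma=1$ and $F=\Omega$. Assume now that $D\ge1$, and write $I^D=[0,1]^D$. We treat the two cases together:

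- In case (ii), let $V=\mathbb R^{s+1}$ and $M=\mathbb{RP}^s$.
- In case (i), let $V=\mathbb C^{s+1}$, regarded as a real space, and $M=\mathbb{CP}^s$.

In both cases, let $s\ge0$ be the largest integer for which the real dimension of $M$ satisfies
$$
(q+1)\dim M<qD.\tag{4.1}
$$
Then $2s\ge\frac{2q}{q+1}D-2$ in case (ii), and $2s\ge\frac q{q+1}D-2$ in case (i). It therefore suffices to find two disjoint obstructing sets.

*Step 1: a map $M\to\mathbb R^D$ with small fibres.* Embed $M$ in a Euclidean space by $\ell\mapsto P_\ell$. Let $\mathcal V$ be the space of polynomial maps of degree at most $q$ from that space to $\mathbb R^D$. Such maps interpolate arbitrary values at $q+1$ distinct points.

Consequently, the pairs consisting of a map in $\mathcal V$ and a tuple of $q+1$ distinct points of $M$ with a common image form a manifold of dimension $\dim\mathcal V+(q+1)\dim M-qD$. By (4.1), its projection to $\mathcal V$ has measure zero. So some continuous map $M\to\mathbb R^D$ has at most $q$ points in each fibre. Rescaling and translating it gives two such maps $\phi^\pm$ with disjoint images in the interior of $I^D$.

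*Step 2: the covariance.* For $z\in I^D$, let $\Phi(z)$ be the set of lines sent to $z$ by $\phi^+$ or $\phi^-$. It has at most $q$ elements, so
$$
\Sigma_z=\frac1{2q}\sum_{\ell\in\Phi(z)}P_\ell
$$
has trace at most one. Moreover, $\langle\Sigma_z\xi,\xi\rangle\ge1/(2q)$ for unit vectors $\xi\in\ell\in\Phi(z)$.

By compactness of $M$, the point $z$ has a neighbourhood $U_z$ such that $\langle\Sigma_z\xi,\xi\rangle\ge1/(3q)$ whenever $z'\in U_z$ and $\xi\in\ell\in\Phi(z')$ is a unit vector. Averaging the $\Sigma_z$ with a partition of unity subordinate to the $U_z$ gives a continuous $\tilde\Sigma$ on $I^D$, of trace at most one, with
$$
\langle\tilde\Sigma(\phi^\pm(\ell))\xi,\xi\rangle\ge1/N\qquad\text{for all unit }\xi\in\ell\in M .
$$

For a continuous $\psi\colon\Omega\to I^D$ chosen below, put $\Sigma=\tilde\Sigma\circ\psi$ and $F^\pm=\psi^{-1}(\phi^\pm(M))$. These closed sets are disjoint. They are obstructing provided that, for either sign and all continuous $k_i\colon\Omega\to V$, the system
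$$
\psi(\omega)=\phi^\pm(\ell),\qquad P_\ell k_i(\omega)=0\quad(i\le s)\tag{4.2}
$$
has a solution $(\omega,\ell)\in\Omega\times M$.

*Step 3: solving (4.2).* In case (ii), regard $I^D$ as a subset of $\Omega$, and let $\psi$ be a Tietze extension of its identity map. Substitute $\omega=\phi^\pm(\ell)$ and apply the Borsuk–Ulam theorem as above.

In case (i), take $\psi$ and $\Omega_0$ from Proposition A.2, and let $\mathcal L$ be the tautological line bundle over $\mathbb{CP}^s$. The map
$$
(\omega,\ell)\mapsto\big(\psi(\omega)-\phi^\pm(\ell),\ P_\ell k_1(\omega),\dots,P_\ell k_s(\omega)\big)
$$
is a section of $\mathbb R^D\oplus\mathcal L^{\oplus s}$ over $\Omega\times M$. Its first component has no zero on $\Omega_0\times M$. This remains true while $\phi^\pm$ is contracted linearly to the centre of the cube.

By Proposition A.3, the relative Euler class of the section is $\pm\psi^*\iota\times c_1(\mathcal L)^s$. The cohomology of $\mathbb{CP}^s$ is free, and $c_1(\mathcal L)^s$ generates its top degree. Since $\psi^*\iota\ne0$, the Künneth formula shows that this class is non-zero. So the section has a zero, which solves (4.2). ∎

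**Corollary 4.3.** *For every non-empty compact metric space $\Omega$ of finite dimension $D$,*
$$
c\,(D+\varepsilon^{-2})\le n_\Omega(\varepsilon)\le C\,(D+\varepsilon^{-2}),\qquad0<\varepsilon\le1/74 .
$$
*Moreover, $E_n(\Omega)>1/74$ for $n\le D/2$, whereas $c/\sqrt n\le E_n(\Omega)\le C/\sqrt n$ for $n\ge\max\{3D,1\}$.*

*Proof.* Combine Theorems 3.6(i) and 4.2(i). The bound $E_n\ge c/\sqrt n$ is Lemma 4.1 with $s=0$ and $N=n+1$. ∎

**Example 4.4.** Let $\Omega=[0,1]^D$ and $n=\lfloor\kappa D\rfloor$, with $\kappa$ fixed and $D\to\infty$. If $\kappa>2$, then $E_n(\Omega)=O(D^{-1/2})$. If $\kappa<2$, then $E_n(\Omega)$ stays bounded away from zero, by Theorem 4.2(ii). For the Hilbert cube, $E_n>1/74$ for all $n$.

## 5 Summary and conclusions

In the supremum norm, the approximation of $\mathrm{Lip}(\Omega)$-valued variation norm functions has two separate costs. One is the usual sampling cost $\varepsilon^{-2}$. The other is topological and amounts, in the worst case, to one neuron of each sign per dimension of $\Omega$. The two costs add.

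The order of $n_\Omega(\varepsilon)$ is determined for every finite-dimensional $\Omega$, and the worst-case coefficient of $\dim\Omega$ is exactly $2$. We have not determined the worst-case remainder $n_\Omega(\varepsilon)-2\dim\Omega$. Uniformly in the dimension, our bounds place it between $c\varepsilon^{-2}$ and $C\varepsilon^{-4}\log^2(1/\varepsilon)$. We also leave open whether the costs still add when the Lipschitz constants of the weights must remain bounded.

## A Facts from topology

All spaces here are compact and metric, and $\check H$ denotes Čech cohomology with integer coefficients.

**Proposition A.1** ([18, Ch. VI]). *If $\dim F\le D$, then every continuous map $F\to\mathbb R^{D+1}$ is a uniform limit of continuous maps without zeros.*

**Proposition A.2** ([18, Chs. VI and VIII]). *Let $1\le D=\dim\Omega<\infty$, and let $\iota$ generate $\check H^D(I^D,\partial I^D)$. There are a closed set $\Omega_0\subset\Omega$ and a continuous map $\psi\colon(\Omega,\Omega_0)\to(I^D,\partial I^D)$ with $\psi^*\iota\ne0$.*

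Indeed, since $\dim\Omega>D-1$, some map from a closed subset $\Omega_0$ to $\partial I^D$ has no extension $\Omega\to\partial I^D$. Extend it to $\psi\colon\Omega\to I^D$. Since $\dim\Omega\le D$, Hopf's extension theorem says that $\psi^*\iota$ is the only obstruction to the former extension, so it is non-zero.

The last statement collects standard properties of the Thom class (cf. [20, §§9–10]).

**Proposition A.3.** *Let $\sigma$ be a section of an oriented real vector bundle of rank $k$ over $Z$, with no zeros on a closed set $Z_0$. Let $e(\sigma)\in\check H^k(Z,Z_0)$ be the pull-back of the Thom class by $\sigma$.*

*Then $e(\sigma)=0$ if $\sigma$ has no zeros, and $e(\sigma)$ is invariant under homotopies through sections without zeros on $Z_0$. For any section $\sigma'$ of another oriented bundle $E'$, we have $e(\sigma\oplus\sigma')=e(\sigma)\smile e(E')$, where $e(E')$ is the Euler class.*

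## B Proof of Proposition 3.5

Write $h$ as in (3.1), with all $u_j$ in a subspace that we identify with $\mathbb R^d$. Put $\theta=N^{-1/2}=2^{-L}$, and let $\gamma,\gamma'$ be independent standard Gaussian vectors in $\mathbb R^d$. We suppress the dependence on $\omega$.

*Step 1: reducing the rank.* The matrix $S=\sum_jp_ju_ju_j^T$ has trace at most one. Let $\Pi=\chi(S)$, where $\chi\colon[0,1]\to[0,1]$ is continuous, vanishes on $[0,1/N]$ and equals one on $[2/N,1]$. Then $\Pi$ is continuous in $\omega$, $0\le\Pi\le I$, and $\operatorname{rank}\Pi\le N$. By the Cauchy–Schwarz inequality, for $|x|\le1$,
$$
\Big|h(x)-\sum_jp_j\langle\Pi u_j,x\rangle_+\Big|\le|S^{1/2}(I-\Pi)x|\le\sqrt2\,\theta .\tag{B.1}
$$

*Step 2: a decomposition over scales.* For $0\le l\le L$ let $\theta_l=2^{-l}$, and define
$$
b_0(y,x)=\min\{\langle\Pi y,x\rangle_+,1\},\qquad b_l(y,x)=b_0(y,x)-\mathbb E\,b_0(y,x+\sqrt3\,\theta_l\gamma)\quad(l\ge1).
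$$
For all $l$ we have $|b_l|\le1$ and
$$
b_l(y,x)^2\le\theta_l^2\,(1+3|\Pi y|^2).\tag{B.2}
$$
Since $\theta_l^2+3\theta_l^2=\theta_{l-1}^2$, the sum $\sum_{l=0}^L\mathbb E\,b_l(y,x+\theta_l\gamma)$ telescopes to $\mathbb E\,b_0(y,x+\theta\gamma)$.

Let $\nu$ be the law of $\theta\gamma'$. The law of $u_j+\theta\gamma'$ is $\rho_j\nu$, where $\rho_j(y)=\exp(N\langle u_j,y\rangle-N|u_j|^2/2)$. Put
$$
B_{lj}(x)=\int b_l(y,x)\rho_j(y)\,d\nu(y).
$$
For $|x|\le1$, the random variable $\langle\Pi(u_j+\theta\gamma'),x+\theta\gamma\rangle$ has mean $\langle\Pi u_j,x\rangle\in[-1,1]$ and variance at most $2\theta^2+\theta^4N=3\theta^2$. Therefore
$$
\Big|\langle\Pi u_j,x\rangle_+-\sum_{l=0}^L\mathbb E\,B_{lj}(x+\theta_l\gamma)\Big|\le2\theta .\tag{B.3}
$$

*Step 3: the convex part of the potential.* Let $\beta=(L+1)/\theta$, $\beta_l=\beta/\theta_l^2$ and $H_l=\sum_j(w_j-p_j)B_{lj}$. Define
$$
F(w)=\sum_{l=0}^L\frac1{\beta_l}\log\mathbb E\big[2\cosh\big(\beta_lH_l(\theta_l\gamma)\big)\big].
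$$
Then $F(p)\le1/\beta\le\theta$.

We use the entropy inequality $\int\varphi\,d\mu\le\mathrm{KL}(\mu\|\mu')+\log\int e^\varphi d\mu'$ with $\varphi=\pm\beta_lH_l$. Take $\mu$ and $\mu'$ to be the laws of $x+\theta_l\gamma$ and $\theta_l\gamma$, so that $\mathrm{KL}(\mu\|\mu')=|x|^2/(2\theta_l^2)$. Sum over $l$, and use (B.3) together with $\|w-p\|_1\le3$. This gives
$$
\sup_{|x|\le1}\Big|\sum_j(w_j-p_j)\langle\Pi u_j,x\rangle_+\Big|\le F(w)+\frac\theta2+6\theta,\qquad w\in\Delta.\tag{B.4}
$$

The second derivative of a logarithmic moment generating function is a variance, which is at most the corresponding second moment. Hence there are probability measures $\pi_l$ on $\mathbb R^d$, depending on $(\omega,w)$, such that
$$
v^T\nabla^2F\,v\le\sum_l\beta_l\int\Big(\sum_jv_jB_{lj}(x)\Big)^2d\pi_l(x)\qquad\text{for all }v\in\mathbb R^m.\tag{B.5}
$$

*Step 4: the concave part.* Put $\rho=1+\sum_jw_j\rho_j$ and
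$$
J(w)=\sum_jw_j\int\rho_j\log\rho_j\,d\nu-\int\rho\log\rho\,d\nu .
$$
Since $\rho\ge1$ and $\int\rho_j\log\rho_j\,d\nu=N|u_j|^2/2$, we have $J(p)\le N/2$. At $w=p$ we also have $\rho\log\rho\ge\sum_jp_j\rho_j\log(p_j\rho_j)$, so $J(p)\le\sum_jp_j\log(1/p_j)\le1+\log m$. Thus
$$
J(p)\le\mathsf h:=\min\{N,1+\log m\}.
$$
For $w\in\Delta$, let $W=1+\sum_jw_j\le3$. The function $\rho/W$ is a convex combination of $1,\rho_1,\dots,\rho_m$. Convexity of $t\log t$ gives $J(w)\ge-W\log W\ge-4$.

Set $\eta=\theta/\mathsf h$ and $G=F+\eta J$. This is a potential by dominated convergence: the $b_l$ are bounded, $\rho\ge1$, and the $\rho_j$ grow at most exponentially, uniformly in $\omega$.

*Step 5: counting positive eigenvalues.* Fix $(\omega,w)$ and work in the Hilbert space $L^2(\rho\nu)$. With $Uv=\sum_jv_j\rho_j/\rho$, we have
$$
v^T\nabla^2J\,v=-\|Uv\|^2,\qquad\sum_jv_jB_{lj}(x)=\langle Uv,b_l(\cdot,x)\rangle .
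$$
By (B.5), $v^T\nabla^2G\,v\le\langle(\mathcal T-\eta)Uv,Uv\rangle$, where
$$
\mathcal T=\sum_l\beta_l\int b_l(\cdot,x)\otimes b_l(\cdot,x)\,d\pi_l(x)
$$
is a positive operator.

The integral of $|\Pi y|^2$ is at most $1$ with respect to $\nu$, and at most $2$ with respect to each $\rho_j\nu$. So (B.2) gives
$$
\operatorname{Tr}\mathcal T\le(L+1)\beta\int(1+3|\Pi y|^2)\,\rho\,d\nu\le18(L+1)\beta .
$$
The number of eigenvalues of $\mathcal T$ above $\eta$ is therefore at most $18(L+1)\beta/\eta=18(L+1)^2N\mathsf h$. The form $\nabla^2G$ is non-positive on those $v$ for which $Uv$ is orthogonal to the corresponding eigenvectors. Hence it has at most $r$ positive eigenvalues.

*Step 6: conclusion.* Theorem 3.2 yields $w$ with
$$
F(w)\le F(p)+\eta\big(J(p)-J(w)\big)+\delta\le\theta+\eta(\mathsf h+4)+\delta\le6\theta+\delta .
$$
Combine (B.1), (B.4) and Corollary 3.3, the last applied to the maps $\Pi u_j$. We obtain
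$$
\operatorname{dist}(h,\mathcal S_{D+r+4})\le\big(\sqrt2+\tfrac{25}2\big)\theta+3\delta\le14\theta+3\delta .
$$
Letting $\delta\to0$ completes the proof. ∎
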